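# EXACT CONVEXIFICATION OF INCLUSIVE-EXCLUSIVE WASSERSTEIN BALL LEARNING BEYOND A COMMON BASE LAW

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Han (2026) learns a Wasserstein ambiguity ball from sources that should be enclosed and sources that should be kept out. For quadratic transport and small regularization, this nonconvex model has an exact convex reformulation if all sources are univariate, or if all are translations and scalings of one base law. We prove an exact convex reformulation for sources spread over any number of such families, and for every radius penalty, under a sign condition on the dual weights. The condition holds automatically for one family and for two arbitrary multivariate base laws. It also rules out a duality gap. For a fixed number of finitely supported base laws, the reformulation is a second-order cone program of polynomial size. When the condition fails, the problem is NP-hard under a mild lower bound on the regularization, and three base laws already suffice. We also give an exact semidefinite program for elliptical sources with noncommuting covariances, and an exact quadratic program for sources with a common copula, under a dispersion bound. The constant in the elliptical bound is optimal: just beyond it, Gaussian sources can require a non-Gaussian center.

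*2020 Mathematics Subject Classification.* 90C15, 90C25, 90C46, 49Q22.

*Key words and phrases.* Wasserstein ambiguity set; signed Wasserstein barycenter; hidden convexity; strong duality; conic programming; NP-hardness.

## 1. INTRODUCTION

A Wasserstein ambiguity set is usually centered at a sample from the target law. When no such sample exists, the center and the radius have to be inferred from related laws. Han (2026) does this with two kinds of evidence: *inclusive* sources, which the ball should contain, and *exclusive* sources, which it should avoid. We study the quadratic case of that model.

**Problem 1** (Inclusive-exclusive ball learning). *Let $\mathbb P_1,\dots,\mathbb P_N\in\mathcal P_2(\mathbb R^d)$ be split into $N^+\ge1$ inclusive sources, indexed by $I^+$, and $N^-$ exclusive sources, indexed by $I^-$. Minimize*

$$F(\mathbb Q,\rho,t)=\nu\rho-\mu t+\frac1N\sum_{i\in I^+}\big(\mathcal W_2^2(\mathbb P_i,\mathbb Q)-\rho\big)_++\frac bN\sum_{j\in I^-}\big(\rho+t-\mathcal W_2^2(\mathbb P_j,\mathbb Q)\big)_+ \tag{1.1}$$

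*over centers $\mathbb Q\in\mathcal P_2(\mathbb R^d)$, squared radii $\rho\ge0$ and margins $t\ge0$. The infimum is denoted by $v_P$.*

Theorem 5 of Han (2026) converts Problem 1 into a convex quadratic program when $\nu+\mu<N^+/N$ and the sources are either all univariate or all translations and scalings of one base law. In both settings the relevant centers embed isometrically in a Hilbert space, where the convexification of Liu et al. (2026) applies. Broader multivariate families and strong duality are left open there.

The closest other results concern the signed barycenter, which is the inner problem of the dual and has fixed weights. With nonnegative weights it is convex under mixtures (Agueh and Carlier, 2011). With one positive weight it is strongly convex along generalized geodesics (Matthes and Plazotta, 2019; Tornabene et al., 2025) and has convex formulations (Gallouët et al., 2026). With several positive weights uniqueness can fail, and Jacobs and Zhou (2026) give optimality criteria in terms of the unknown potentials. For Gaussian data and Gaussian centers, Nguyen and Uribe (2026) prove existence and convergence to stationary points under a spectral dominance condition. In Problem 1 the weights are themselves unknown, and the applicable notion of convexity changes with them.

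Our contributions are the following.

1. We construct one convex program that combines these notions of convexity, and we prove that it is exact under a sign condition (Theorem 2). This contains Han's theorem, removes its small-regularization hypothesis, and gives strong duality. Inclusive and exclusive sources may be distributed in any way over **two arbitrary base laws** (Corollary 3).
2. We show that the sign condition marks the limit of tractability for arbitrary base laws. Under a mild lower bound on the regularization, every fixed choice of labels, scales and hyperparameters that violates it gives an NP-hard problem (Theorem 4).
3. For elliptical and common-copula sources we replace the sign condition by a dispersion bound (Theorem 6). Its constant is optimal for Gaussian sources (Proposition 7).

Section 2 fixes the setting. Section 3 treats several families, and Section 4 treats elliptical and common-copula sources. Section 5 lists what remains open. All proofs are in Appendix A.

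## 2. METHODOLOGY

**2.1. Wasserstein Geometry.** Write $\|Y\|_2^2=\mathbb E\|Y\|^2$. Let $\mathrm{MC}(X,Y)$ be the maximum of $\mathbb E[X^\top Y]$ over all couplings of the laws of $X$ and $Y$. We use the following standard facts, which follow by gluing or mixing couplings (Villani, 2009):

- $\mathrm{MC}$ is sublinear in each random vector and concave under mixtures of each law;
- $|\mathrm{MC}(X,Y)-\mathrm{MC}(X,Y')|\le\|X\|_2\|Y-Y'\|_2$;
- $\mathrm{MC}(X,Y)\ge(\mathbb EX)^\top\mathbb EY$.

Let $\xi_k\sim\mathbb P_k$, $\mathbf m_k=\mathbb E\xi_k$ and $s_k=\|\xi_k\|_2^2$. If $\mathbb Q=\mathrm{Law}(\mathbf m+Y)$ with $Y$ centered, then

$$\mathcal W_2^2(\mathbb P_k,\mathbb Q)=s_k-2\mathbf m_k^\top\mathbf m+\|\mathbf m\|^2+\|Y\|_2^2-2\,\mathrm{MC}(\xi_k-\mathbf m_k,Y). \tag{2.1}$$

**2.2. The Hyperparameter Regime.** Our standing assumption is

$$\nu,b>0,\qquad 0\le\mu\le bN^-/N,\qquad \mu<N^+/N. \tag{2.2}$$

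By Lemma 1 of Han (2026), $v_P=-\infty$ if $\mu$ exceeds either bound. Thus (2.2) omits only the endpoint $\mu=N^+/N$.

Set $\bar\nu=\min\{\nu,N^+/N-\mu\}>0$, let $y_k=\pm1$ for $k\in I^\pm$, and define the nonempty polytope

$$\mathcal A=\Big\{\alpha\ge0\ \Big|\ \alpha_i\le\tfrac1N\ (i\in I^+),\ \ \alpha_j\le\tfrac bN\ (j\in I^-),\ \ \sum_ky_k\alpha_k=\bar\nu,\ \ \sum_{j\in I^-}\alpha_j\ge\mu\Big\}.$$

For $D\in\mathbb R^N$, linear programming duality gives

$$h(D):=\max_{\alpha\in\mathcal A}\sum_ky_k\alpha_kD_k=\min_{\rho\in\mathbb R,\,t\ge0}\Big\{\bar\nu\rho-\mu t+\frac1N\sum_{i\in I^+}(D_i-\rho)_++\frac bN\sum_{j\in I^-}(\rho+t-D_j)_+\Big\}. \tag{2.3}$$

The function $h$ is convex and polyhedral, and $h(D+s\mathbf 1)=h(D)+\bar\nu s$. The next lemma restates the regime analysis of Han (2026, Theorems 2 and 3) in a single formula.

**Lemma 1** (Elimination of Radius and Margin). *For every $\mathbb Q$, $\min_{\rho,t\ge0}F(\mathbb Q,\rho,t)=h\big((\mathcal W_2^2(\mathbb P_k,\mathbb Q))_k\big)$. See Appendix A.1.*

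It therefore suffices to find an optimal center, after which $(\rho,t)$ solves a linear program. Put

$$\mathcal L(\alpha,\mathbb Q)=\sum_ky_k\alpha_k\mathcal W_2^2(\mathbb P_k,\mathbb Q),\qquad\Omega(\alpha)=\inf_{\mathbb Q}\mathcal L(\alpha,\mathbb Q),\qquad v_D=\max_{\alpha\in\mathcal A}\Omega(\alpha)\le v_P.$$

The function $\Omega$ is finite because $\bar\nu>0$, and it is upper semicontinuous. Under small regularization, $v_D$ is the value of Han's Lagrangian dual.

**2.3. Source Families.**

**Definition 1** (Elementary Family). *An elementary family consists of the laws $\mathrm{Law}(\mathbf m+X_z)$, where $\mathbf m\in\mathbb R^d$ and $z$ lies in a closed convex cone $\mathcal C$ of a Hilbert space. It assigns a profile $\pi(Y)\in\mathcal C$ to each centered $Y$. There are two kinds.*

- *A scale family has a centered, square-integrable base $Z$. Here $\mathcal C=\mathbb R_+$, $X_z=zZ$ and $\pi(Y)=\mathrm{MC}(Z,Y)$.*
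- *A line family has a unit vector $\mathbf u$. Here $\mathcal C\subset L^2(0,1)$ consists of the nondecreasing functions with mean zero, $X_z=z(U)\mathbf u$ with $U$ uniform on $(0,1)$, and $\pi(Y)$ is the quantile function of $\mathbf u^\top Y$.*

In both cases

$$\mathrm{MC}(X_z,Y)=\langle z,\pi(Y)\rangle\qquad(z\in\mathcal C). \tag{2.4}$$

We write $c\preccurlyeq c'$ if $\langle z,c\rangle\le\langle z,c'\rangle$ for all $z\in\mathcal C$.

## 3. EXACT CONVEX REFORMULATION FOR SEVERAL FAMILIES

**3.1. The Convex Program.** Fix elementary families $l=1,\dots,r$ with cones $\mathcal C_l$ and profiles $\pi_l$. Suppose that source $k$ belongs to family $l(k)$ and has coordinate $z_k$. Every collection of sources has such a description, with $r=N$ if necessary.

For $c=(c_1,\dots,c_r)$ and $v\in\mathbb R$, define

$$\begin{aligned}
\mathcal K_0&=\{(c,v)\mid \text{some centered }Y\text{ has }\|Y\|_2^2\le v\text{ and }c_l\preccurlyeq\pi_l(Y)\text{ for all }l\},\\
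\mathcal K_l&=\{(c,v)\mid \text{some centered }Y\text{ has }\|Y\|_2^2\le v,\ \pi_l(Y)=c_l,\text{ and }\pi_{l'}(Y)\preccurlyeq c_{l'}\text{ for all }l'\ne l\}.
\end{aligned}$$

We call such a $Y$ a *witness*. Consider the program

$$v_R=\min_{\mathbf m\in\mathbb R^d,\ (c,v)\in\mathcal K_0\cap\dots\cap\mathcal K_r}\ \bar\nu(\|\mathbf m\|^2+v)+h\Big(\big(s_k-2\mathbf m_k^\top\mathbf m-2\langle z_k,c_{l(k)}\rangle\big)_k\Big). \tag{3.1}$$

Its exactness depends on the net weight of each family,

$$\lambda_l(\alpha)=\sum_{k:\,l(k)=l}y_k\alpha_kz_k .$$

**Definition 2** (Sign Condition). *A vector $\alpha$ has type $0$ if $\lambda_l(\alpha)\in\mathcal C_l$ for all $l$. It has type $l\ge1$ if $-\lambda_{l'}(\alpha)\in\mathcal C_{l'}$ for all $l'\ne l$. The sign condition holds if every $\alpha\in\mathcal A$ has at least one type.*

For scale families, the condition says that $\lambda(\alpha)$ never has two positive entries together with a negative one. It can be checked by $O(r^3)$ linear programs, and it involves neither the base laws nor the means.

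**Theorem 2** (Exact Convexification). *Assume (2.2).*

*(i) Program (3.1) is convex, its minimum is attained, and $v_R\le v_D\le v_P$.*

*(ii) Under the sign condition, $v_R=v_D=v_P$. If $(\mathbf m^*,c^*,v^*)$ solves (3.1) and $Y_0,\dots,Y_r$ are any witnesses, then one of the $r+1$ laws $\mathrm{Law}(\mathbf m^*+Y_l)$ is a globally optimal center. Conversely, every optimal center $\mathrm{Law}(\mathbf m+Y)$, with $Y$ centered, gives the solution $(\mathbf m,(\pi_l(Y))_l,\|Y\|_2^2)$ of (3.1).*

*(iii) For scale families whose bases have at most $n$ atoms, (3.1) is a second-order cone program from whose solution the witnesses are read off. For fixed $r$, its size is polynomial in $N$, $d$ and $n$.*

*See Appendix A.2.*

**Corollary 3** (Cases of Exactness). *The sign condition holds in each of the following cases.*

*(a) There is one family.*

*(b) There are two scale families, with arbitrary bases, labels, means and scales.*

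*(c) All inclusive sources lie in one family.*

*(d) All families are scale families. In each of them, after the $\lceil N^+-N(\bar\nu+\mu)\rceil$ largest inclusive scales are removed, the remaining inclusive scales sum to at least $b$ times the sum of the exclusive scales.*

*See Appendix A.3.*

Case (a) contains both settings of Han's theorem. With $\|Z\|_2=1$ for a scale family, the feasible set is then $\{c\in\mathcal C,\ \|c\|^2\le v\}$, and (3.1) reduces to Han's quadratic program. Case (c) rests only on the known convexity for one positive weight (Tornabene et al., 2025; Gallouët et al., 2026).

In case (b), the polytope $\mathcal A$ can contain weights of all three types, and the optimal center need not belong to either family. This case resembles the theorem of Dines (1941) that two quadratic forms have a convex joint range.

**3.2. The Limit of Tractability.** A *design* consists of the labels, an assignment of the sources to $r$ scale families, rational scales $z_k\ge0$, and rational hyperparameters satisfying (2.2). An *instance* of a design supplies a dimension, rational means, and centered finitely supported bases with rational atoms and masses.

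**Theorem 4** (Hardness). *Fix any design with $\bar\nu\ge2/N$ that violates the sign condition. Given an instance and $\varepsilon>0$, it is NP-hard to compute $v_P$ within additive error $\varepsilon$, even if $1/\varepsilon$ is written in unary. See Appendix A.4.*

Hence each design with $\bar\nu\ge2/N$ either satisfies the sign condition and has an exact cone program of polynomial size, or is NP-hard.

The number two in Corollary 3(b) cannot be raised. Put two inclusive sources in each of two families and one exclusive source in a third. Take unit scales and $(\nu,\mu,b)=(2/5,0,1)$. Inclusive weights $3/20$ and exclusive weight $1/5$ violate the sign condition. The number of sources here is five, whereas the hardness of ordinary discrete barycenters requires a growing number of laws (Altschuler and Boix-Adserà, 2022).

## 4. EXACT CONVEX REFORMULATIONS FOR ELLIPTICAL AND COMMON-COPULA SOURCES

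When the sources share more structure, each may have its own shape and the sign condition can be dropped. Let

$$\bar\beta=\min\Big\{\frac{bN^-}N,\ \frac{N^+}N-\bar\nu\Big\},\qquad\tau=\frac{\bar\beta}{\bar\nu+\bar\beta}\in[0,1).$$

Thus $\tau$ is the largest ratio of total exclusive weight to total inclusive weight on $\mathcal A$. We consider two settings.

**(E)** *Elliptical sources.* Here $\mathbb P_k=\mathrm{Law}(\mathbf m_k+\Sigma_k^{1/2}Z)$, where $Z$ has an orthogonally invariant law and identity covariance. We require

$$\tau^2\Sigma_j\preceq\Sigma_i\qquad(i\in I^+,\ j\in I^-). \tag{4.1}$$

The covariances need not commute. If the inclusive covariances are nonsingular, (4.1) holds whenever $b/\bar\nu$ is small enough. If $\Sigma_j\preceq\Sigma_i$ for all such pairs, it holds for all hyperparameters.

**(C)** *Common-copula sources.* Fix $U=(U_1,\dots,U_d)$ with uniform marginals. Let $\mathcal M\subset L^2(0,1)^d$ be the cone of $d$-tuples of nondecreasing functions, applied to $U$ coordinatewise. Here $\mathbb P_k=\mathrm{Law}(z_k(U))$ with $z_k\in\mathcal M$. We require $z_i-\tau z_j\in\mathcal M$ for all $i\in I^+$ and $j\in I^-$.

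Let $\|\cdot\|_*$ be the nuclear norm, and put $\Phi(A,\Sigma)=\|A^{1/2}\Sigma^{1/2}\|_*$. The case $B=0$ of the following inequality is the bound of Gelbrich (1990).

**Lemma 5** (A Gelbrich Bound for Differences). *Let $Z$ be as in (E), let $0\preceq B\preceq A$, and let $Y$ be centered with $\mathrm{Cov}(Y)\preceq\Sigma$. Then $\mathrm{MC}(A^{1/2}Z,\Sigma^{1/2}Z)=\Phi(A,\Sigma)$, and*

$$\mathrm{MC}(A^{1/2}Z,Y)-\mathrm{MC}(B^{1/2}Z,Y)\le\Phi(A,\Sigma)-\Phi(B,\Sigma)=\max_{HH^\top\preceq\Sigma}\big\{\operatorname{tr}(A^{1/2}H)-\|B^{1/2}H\|_*\big\}, \tag{4.2}$$

*where $H\in\mathbb R^{d\times d}$. In particular, $\Phi(A,\cdot)-\Phi(B,\cdot)$ is concave. See Appendix A.5.*

**Theorem 6** (Exact Convexification under a Dispersion Bound). *Assume (2.2). In setting (E), $v_P$ is the minimum of the semidefinite-representable program*

$$\begin{aligned}
\min_{\mathbf m,\Sigma,f,H}\quad&\bar\nu(\|\mathbf m\|^2+\operatorname{tr}\Sigma)+h\big((s_k-2\mathbf m_k^\top\mathbf m-2f_k)_k\big)\\
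\text{s.t.}\quad&f_i-\tau f_j\le\operatorname{tr}(\Sigma_i^{1/2}H_{ij})-\tau\|\Sigma_j^{1/2}H_{ij}\|_*,\qquad\begin{pmatrix}\Sigma&H_{ij}\\H_{ij}^\top&I\end{pmatrix}\succeq0,
\end{aligned} \tag{4.3}$$

*where $i\in I^+$, $j\in I^-\cup\{0\}$, $f_0=0$ and $\Sigma_0=0$. Every solution gives a globally optimal center $\mathrm{Law}(\mathbf m+\Sigma^{1/2}Z)$.*

*In setting (C), $v_P$ is the minimum of the convex quadratic program*

$$\min_{z\in\mathcal M}\ \bar\nu\|z\|^2+h\big((\|z_k\|^2-2\langle z_k,z\rangle)_k\big), \tag{4.4}$$

*and its solution gives a globally optimal center $\mathrm{Law}(z(U))$.*

*In both settings $v_D=v_P$. See Appendix A.6.*

**Proposition 7** (Optimality of the Constant). *Let $\tau\in(0,1)$ and $\delta>0$. There are six nondegenerate Gaussian sources in $\mathbb R^5$, and hyperparameters with $\nu+\mu<N^+/N$ and this value of $\tau$, such that $\tau^2\Sigma_j\preceq(1+\delta)\Sigma_i$ for all $i\in I^+$ and $j\in I^-$, but the infimum of (1.1) over Gaussian centers exceeds $v_P$. See Appendix A.7.*

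Lemma 5 also strengthens the fixed-weight results of Nguyen and Uribe (2026). Let the weights $w_k$ sum to one. Let $a_k^2$ be the smallest eigenvalue of $\Sigma_k$ if $w_k>0$ and the largest otherwise, with $a_k\ge0$. Their Theorem 3.2 gives a minimizing covariance when $\sum_kw_ka_k>0$. We have

$$\sum_kw_k\Phi(\Sigma_k,\Sigma)=\sum_kw_k\big[\Phi(\Sigma_k,\Sigma)-\Phi(a_k^2I,\Sigma)\big]+\Big(\sum_kw_ka_k\Big)\operatorname{tr}\Sigma^{1/2}.$$

Each term of the first sum on the right is concave by Lemma 5, and the last term is strictly concave. Their objective is therefore strictly convex under the same condition, so its only stationary point is the global minimizer.

## 5. CONCLUDING REMARKS

Exact convexification of Problem 1 does not require a Hilbert embedding of the centers. It always holds for two base laws, and for more base laws the sign condition separates exact cone programs from NP-hard problems. Elliptical and common-copula sources remain tractable under a dispersion bound.

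We have not treated transport orders other than two, or the endpoint $\mu=N^+/N$. Theorem 4 lets the dimension grow, and it does not cover line families or designs with $\bar\nu<2/N$. The complexity of Gaussian instances that violate (4.1) is also not settled here.

## APPENDIX A. PROOFS

We use the minimax theorem of Sion (1958) in the following form. If a continuous function is convex in $x$ on a convex set and affine in $\alpha\in\mathcal A$, then $\inf_x$ and $\max_\alpha$ commute.

### A.1. Proof of Lemma 1.

Put $\kappa=N^+/N$ and $D_k=\mathcal W_2^2(\mathbb P_k,\mathbb Q)\ge0$. For $t\ge0$,

$$F(\mathbb Q,\rho,t)-F(\mathbb Q,0,(\rho+t)_+)=(\nu+\mu-\kappa)\rho+\mu(-\rho-t)_++\frac1N\sum_{i\in I^+}(\rho-D_i)_+ .$$

If $\nu+\mu\le\kappa$, this is nonnegative for $\rho<0$. The constraint $\rho\ge0$ can then be dropped, and (2.3) applies.

If $\nu+\mu\ge\kappa$, it is nonnegative for $\rho\ge0$. The minimum is then attained at $\rho=0$, where $F$ does not depend on $\nu$. We may thus replace $\nu$ by $\bar\nu=\kappa-\mu$ and use the first case. $\square$

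### A.2. Proof of Theorem 2.

For $x=(\mathbf m,c,v)$, let

$$\tilde{\mathcal L}(\alpha,x)=\sum_ky_k\alpha_k(s_k-2\mathbf m_k^\top\mathbf m)+\bar\nu(\|\mathbf m\|^2+v)-2\sum_l\langle\lambda_l(\alpha),c_l\rangle .$$

The objective of (3.1) is $\max_{\alpha\in\mathcal A}\tilde{\mathcal L}(\alpha,x)$. Each $\mathbb Q=\mathrm{Law}(\mathbf m+Y)$ gives the feasible point $x(\mathbb Q)=(\mathbf m,(\pi_l(Y))_l,\|Y\|_2^2)$. By (2.1) and (2.4),

$$\tilde{\mathcal L}(\alpha,x(\mathbb Q))=\mathcal L(\alpha,\mathbb Q). \tag{A.1}$$

*Convexity.* The set $\mathcal K_0$ is convex: mix the laws of two witnesses, and use (2.4) and the concavity of $\mathrm{MC}$ under mixtures.

For $l\ge1$, couple two centered vectors $Y,Y'$ as follows. For a scale family, couple both optimally with one copy of its base $Z_l$. This is the generalized geodesic construction of Ambrosio et al. (2008). For a line family, make $\mathbf u^\top Y$ and $\mathbf u^\top Y'$ comonotone. For $\theta\in[0,1]$, the vector $Y^\theta=(1-\theta)Y+\theta Y'$ then satisfies

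$$\begin{aligned}
\pi_l(Y^\theta)&=(1-\theta)\pi_l(Y)+\theta\pi_l(Y'),\\
\pi_{l'}(Y^\theta)&\preccurlyeq(1-\theta)\pi_{l'}(Y)+\theta\pi_{l'}(Y')\quad\text{for all }l'.
\end{aligned} \tag{A.2}$$

The second line is the sublinearity of $\mathrm{MC}$. For a scale family, the first line follows from the second and from $\mathrm{MC}(Z_l,Y^\theta)\ge\mathbb E[Z_l^\top Y^\theta]$. For a line family, it is the additivity of comonotone quantiles. Since $\|\cdot\|_2^2$ is convex, so is $\mathcal K_l$.

The minimax theorem and (A.1) now give

$$v_R=\max_{\alpha\in\mathcal A}\inf_x\tilde{\mathcal L}(\alpha,x)\le v_D. \tag{A.3}$$

*Attainment.* Applying (2.4) to the witness for $\mathcal K_{l(k)}$ gives $|\langle z_k,c_{l(k)}\rangle|\le\sqrt{s_kv}$. Since $\bar\nu>0$, the variables $\mathbf m$ and $v$ are bounded along a minimizing sequence. Pass to a subsequence on which they converge and each of the $r+1$ witnesses converges in law.

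The second moments are bounded, so the witnesses also converge in $\mathcal W_1$. Their limits $Y_l$ are therefore centered, and $\|Y_l\|_2^2\le\lim v$ by Fatou's lemma. Moreover, $\mathrm{MC}(X,\cdot)$ converges along each witness sequence. For bounded $X$ this follows from $\mathcal W_1$ convergence. For general square-integrable $X$ it follows by truncation and the Lipschitz bound of Section 2.1.

The order constraints and the objective involve profiles only through the pairings (2.4). Hence the limit point, with $c_l=\pi_l(Y_l)$, is feasible and optimal. This proves (i).

*The value under the sign condition.* Let $x$ be feasible with witnesses $Y_0,\dots,Y_r$, and put $\mathbb Q_l=\mathrm{Law}(\mathbf m+Y_l)$. The definitions of the types and of the sets $\mathcal K_l$ give

$$\mathcal L(\alpha,\mathbb Q_l)\le\tilde{\mathcal L}(\alpha,x)\qquad\text{whenever $\alpha$ has type }l\in\{0,\dots,r\}. \tag{A.4}$$

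Under the sign condition, (A.1) and (A.4) yield $\inf_x\tilde{\mathcal L}(\alpha,x)=\Omega(\alpha)$ on $\mathcal A$. Thus $v_R=v_D$ by (A.3).

From now on let $x$ be optimal, and let $\alpha^*$ maximize $\Omega$. If $\alpha^*$ has type $l$, then

$$v_D\le\mathcal L(\alpha^*,\mathbb Q_l)\le\tilde{\mathcal L}(\alpha^*,x)\le v_R=v_D,$$

so $\mathbb Q_l$ minimizes $\mathcal L(\alpha^*,\cdot)$. We claim that, for a suitable type $l$ of $\alpha^*$,

$$\mathcal L(\alpha,\mathbb Q_l)\le v_D\qquad\text{for all }\alpha\in\mathcal A. \tag{A.5}$$

By Lemma 1, this shows that $\mathbb Q_l$ is optimal and that $v_P=v_D$. The converse statement in (ii) then follows from (A.1).

*Case 1: $\alpha^*$ has no type $l\ge1$.* Each type is a closed condition. By the sign condition, all $\alpha\in\mathcal A$ near $\alpha^*$ therefore have type $0$. For these $\alpha$, (A.4) gives

$$\mathcal L(\alpha,\mathbb Q_0)\le v_D=\mathcal L(\alpha^*,\mathbb Q_0).$$

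A local maximum of an affine function on a convex set is global. This proves (A.5) with $l=0$.

*Case 2: $\alpha^*$ has a type $l\ge1$.* Let $\mathbb Q'=\mathrm{Law}(\mathbf m'+Y')$ be arbitrary, and couple $Y_l$ and $Y'$ as in (A.2). Put $\xi=\mathbf m+Y_l$, $\xi'=\mathbf m'+Y'$ and $\Delta=\|\xi-\xi'\|_2$. By (A.2) and the definition of type $l$,

$$v_D\le\mathcal L\big(\alpha^*,\mathrm{Law}((1-\theta)\xi+\theta\xi')\big)\le(1-\theta)v_D+\theta\mathcal L(\alpha^*,\mathbb Q')-\bar\nu\theta(1-\theta)\Delta^2 .$$

Dividing by $\theta$ and letting $\theta\downarrow0$ gives $\mathcal L(\alpha^*,\mathbb Q')\ge v_D+\bar\nu\Delta^2$.

Fix $\alpha\in\mathcal A$ and put $g=\mathcal L(\alpha,\mathbb Q_l)-v_D$. The second moment of the center cancels in $\mathcal L(\alpha,\cdot)-\mathcal L(\alpha^*,\cdot)$. This difference is thus a constant plus a linear combination of the Lipschitz functions $\mathrm{MC}(\xi_k,\cdot)$. Its value at $\mathbb Q'$ is at least $g-K\Delta$, with $K$ independent of $\mathbb Q'$. For $0<\varepsilon\le1$, it follows that

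$$\mathcal L(\alpha^*+\varepsilon(\alpha-\alpha^*),\mathbb Q')\ge v_D+\bar\nu\Delta^2+\varepsilon g-\varepsilon K\Delta\ge v_D+\varepsilon g-\frac{\varepsilon^2K^2}{4\bar\nu}.$$

The infimum of the left side over $\mathbb Q'$ is at most $v_D$. Letting $\varepsilon\downarrow0$ gives $g\le0$. This proves (A.5) and completes (ii).

*The cone program.* Let $Z_l$ have atoms $\zeta_{la}$ with masses $p_{la}$. For $l\ge1$, we claim that $(c,v)\in\mathcal K_l$ if and only if there are vectors $\mathbf x_a$ and scalars $\varphi^{l'}_a,\psi^{l'}_{a'}$, for $l'\ne l$, such that

$$\sum_ap_{la}\|\mathbf x_a\|^2\le v,\qquad0\le c_l\le\sum_ap_{la}\zeta_{la}^\top\mathbf x_a,$$

$$\varphi^{l'}_a+\psi^{l'}_{a'}\ge\mathbf x_a^\top\zeta_{l'a'},\qquad\sum_ap_{la}\varphi^{l'}_a+\sum_{a'}p_{l'a'}\psi^{l'}_{a'}\le c_{l'}.$$

By transport duality, the second line is solvable exactly when $\mathrm{MC}(Z_{l'},X)\le c_{l'}$, where $X\sim\sum_ap_{la}\delta_{\mathbf x_a}$.

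Given a witness $Y$, couple it optimally with $Z_l$ and take $\mathbf x_a=\mathbb E[Y\mid Z_l=\zeta_{la}]$. Conditioning does not increase the second moment. It does not increase $\mathrm{MC}(Z_{l'},\cdot)$ either, as one sees by taking $Z_{l'}$ conditionally independent of $Y$ given $Z_l$. Conversely, centering $X$ leaves its profiles unchanged, because the bases are centered. Multiplying it by a suitable factor in $[0,1]$ then makes its $l$th profile equal to $c_l$ and yields a witness.

Similarly, $(c,v)\in\mathcal K_0$ if and only if there are a coupling $(q_{\mathbf a})$ of the $r$ bases, indexed by tuples $\mathbf a=(a_1,\dots,a_r)$, and vectors $\mathbf w_{\mathbf a}$ such that

$$\sum_{\mathbf a}\frac{\|\mathbf w_{\mathbf a}\|^2}{q_{\mathbf a}}\le v,\qquad\sum_{\mathbf a}\zeta_{la_l}^\top\mathbf w_{\mathbf a}\ge c_l\quad(l=1,\dots,r).$$

Here $q_{\mathbf a}=0$ forces $\mathbf w_{\mathbf a}=0$, and the corresponding quotient is zero. Given a witness $Y$, couple every base optimally with it. Let $q_{\mathbf a}$ be the probability that $Z_l=\zeta_{la_l}$ for all $l$, and let $\mathbf w_{\mathbf a}$ be the integral of $Y$ over this event. Conversely, centering the law $\sum_{\mathbf a}q_{\mathbf a}\delta_{\mathbf w_{\mathbf a}/q_{\mathbf a}}$ gives a witness.

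These constraints are second-order cone representable, there are at most $n^r$ tuples, and (2.3) represents $h$ by linear inequalities. This proves (iii). $\square$

### A.3. Proof of Corollary 3.

In (a), every $\alpha$ has type $1$. In (b), either both net weights are nonnegative, which is type $0$, or one is negative, which gives the type of the other family. In (c), every $\alpha$ has the type of the inclusive family.

In (d), the numbers $1-N\alpha_i$, $i\in I^+$, lie in $[0,1]$ and sum to at most $N^+-N(\bar\nu+\mu)$. Within each family, the inclusive sum $\sum_iN\alpha_iz_i$ is therefore at least the sum of the remaining scales. Since $N\alpha_j\le b$ for $j\in I^-$, every $\alpha$ has type $0$. $\square$

### A.4. Proof of Theorem 4.

We first show that suitable means reduce ball learning to a problem with prescribed weights.

**Lemma 8** (Prescribing the Weights). *Let $N\ge3$, and let $\alpha^\circ\in\mathcal A$ satisfy $0<2\alpha^\circ_k<\sum_{k'}\alpha^\circ_{k'}$ for all $k$. Put $w^\circ_k=y_k\alpha^\circ_k$. There are unit vectors $\mathbf u_k\in\mathbb R^{N-1}$ and a constant $K$ such that, for all $M>0$ and $D\in\mathbb R^N$,*

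$$0\le\inf_{\mathbf m}h\big((\|M\mathbf u_k-\mathbf m\|^2+D_k)_k\big)-\bar\nu M^2-\langle w^\circ,D\rangle\le\frac{K\|D\|^2}{M^2}. \tag{A.6}$$

*This remains true in any larger ambient dimension. If $\alpha^\circ$ is rational, the $\mathbf u_k$ may instead be chosen in $\mathbb R^{4N}$ with rational coordinates.*

*Proof.* We construct vectors of lengths $\alpha_k^\circ$ that sum to zero and span $\mathbb R^{N-1}$. For $N=3$, take the sides of a nondegenerate triangle. For $N>3$, replace the two smallest lengths by one length slightly below their sum. The strict polygon inequalities persist, so induction applies. Then split the new vector into two vectors of the required lengths, using one additional dimension.

Dividing the $k$th vector by $w_k^\circ$ gives unit vectors whose only linear relation, up to scaling, is $\sum_kw_k^\circ\mathbf u_k=0$. Their Gram matrix has unit diagonal, annihilates $w^\circ$, and is positive definite on $(w^\circ)^\perp$.

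If $w^\circ$ is rational, the matrices with these properties form a nonempty relatively open subset of a rational affine space. One of them is therefore rational. An $LDL^\top$ factorization and the four-square theorem realize it by rational vectors in $\mathbb R^{4N}$.

For $\alpha\in\mathcal A$ and $w_k=y_k\alpha_k$,

$$\min_{\mathbf m}\sum_kw_k\|M\mathbf u_k-\mathbf m\|^2=\bar\nu M^2-\frac{M^2}{\bar\nu}\Big\|\sum_k(w_k-w_k^\circ)\mathbf u_k\Big\|^2 .$$

The entries of $w-w^\circ$ sum to zero, while those of $w^\circ$ do not. So the last squared norm is at least $\gamma\|w-w^\circ\|^2$ for some $\gamma>0$. By the minimax theorem, the middle term of (A.6) equals

$$\max_{\alpha\in\mathcal A}\Big\{\langle w-w^\circ,D\rangle-\frac{M^2}{\bar\nu}\Big\|\sum_k(w_k-w_k^\circ)\mathbf u_k\Big\|^2\Big\}.$$

This lies between $0$ and $\bar\nu\|D\|^2/(4\gamma M^2)$. $\square$

*Three laws that encode vertex cover.* Take a graph on $\{1,\dots,n\}$ with edges $\{g',g''\}$, $g=1,\dots,E$, and no isolated vertices, so that $n\le2E$. Computing its vertex cover number $\mathrm{vc}$ is NP-hard (Karp, 1972).

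Let $d=\max\{n+1,4N\}$, let $\mathbf e_0,\dots,\mathbf e_n$ be distinct coordinate vectors, and put $\eta=1/(4E)$. Let $X_1$ and $X_2$ be uniform on the $2E$ points

$$2Eg\,\mathbf e_0\pm\tfrac12(\mathbf e_{g'}+\mathbf e_{g''})\qquad\text{and}\qquad2Eg\,\mathbf e_0\pm\tfrac12(\mathbf e_{g'}-\mathbf e_{g''}),$$

respectively. Let $X_3$ equal $\eta\mathbf e_a$ with probability $1/(2E)$ for each vertex $a$, and $0$ otherwise. For square-integrable $Y$, not necessarily centered, define

$$J(Y)=\|Y\|_2^2-2\mathrm{MC}(X_1,Y)-2\mathrm{MC}(X_2,Y)+2\mathrm{MC}(X_3,Y).$$

Put $V=2\|X_1\|_2^2+2\|X_2\|_2^2-1$. For a coupling of $X_1$ and $X_2$ with sum $S$, let

$$\Theta=-\|S\|_2^2+2\mathrm{MC}(X_3,S)=-V-1+\|X_1-X_2\|_2^2+2\mathrm{MC}(X_3,S).$$

Then $J(S)\le\Theta$. Conversely, coupling both $X_1$ and $X_2$ optimally with a given $Y$ yields

$$J(Y)=\|Y-S\|_2^2-\|S\|_2^2+2\mathrm{MC}(X_3,Y)\ge\Theta+\|Y-S\|_2^2-2\eta\|Y-S\|_2\ge\Theta-\eta^2 .$$

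The quantity $\Theta$ is concave in the coupling. By Birkhoff's theorem, it is minimized by a matching of the atoms.

A matching that joins atoms of different edges has $\|X_1-X_2\|_2^2\ge2E\ge2$ and $\mathrm{MC}(X_3,S)\ge(\mathbb EX_3)^\top\mathbb ES=0$. Hence $\Theta\ge-V+1$.

The other matchings correspond exactly to the choices of an endpoint $a(g)$ of every edge. For them $\|X_1-X_2\|_2^2=1$, and $S$ is uniform on the points $2Eg\,\mathbf e_0\pm\mathbf e_{a(g)}$. The atom $\eta\mathbf e_a$ of $X_3$ contributes at most $\eta/(2E)$ to $\mathbb E[X_3^\top S]$ if $a$ is chosen, and zero otherwise. These bounds are attained simultaneously, since distinct chosen vertices come from distinct edges.

The least possible number of chosen vertices is $\mathrm{vc}\le E$. Thus $\min\Theta=-V+4\eta^2\mathrm{vc}$. If $S^*$ is the sum under an optimal matching, then

$$-V+4\eta^2\mathrm{vc}-\eta^2\le\inf J\le J(S^*)\le-V+4\eta^2\mathrm{vc}. \tag{A.7}$$

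Let $\mathbf n=\mathbb E(X_1+X_2-X_3)$. For centered $Y$, we have $J(\mathbf m+Y)=J(Y)+\|\mathbf m-\mathbf n\|^2-\|\mathbf n\|^2$. So (A.7) also holds for the infimum over centered vectors, with $S^*-\mathbb ES^*$ in place of $S^*$ and $V-\|\mathbf n\|^2$ in place of $V$.

*Embedding into the design.* By assumption, some $\alpha\in\mathcal A$ has two positive net weights and one negative net weight. In particular $N\ge3$, and the total exclusive weight of $\alpha$ is positive. Averaging $\alpha$ within $I^+$ and within $I^-$ gives a strictly positive point of $\mathcal A$. Moving slightly toward this point, and using the density of rational points in $\mathcal A$, we obtain a strictly positive rational $\alpha^\circ\in\mathcal A$ with the same three signs.

Let $\beta>0$ be the total exclusive weight of $\alpha^\circ$. Then $\sum_k\alpha_k^\circ=\bar\nu+2\beta$ exceeds both $2/N$ and $2\beta$, so Lemma 8 applies. The vector $\alpha^\circ$, the $\mathbf u_k$ and $K$ depend only on the design.

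Split the families with $\lambda_l(\alpha^\circ)>0$ into two nonempty groups, numbered 1 and 2. The remaining families form group 3. Let $\Lambda_s>0$ be the sum of $|\lambda_l(\alpha^\circ)|$ over group $s$. Give every family in group $s$ the base $(\bar\nu/\Lambda_s)(X_s-\mathbb EX_s)$, and set $\mathbf m_k=M\mathbf u_k$.

For centered $Y$, let $D_k(Y)$ be the squared Wasserstein distance between the laws of $Y$ and $z_kZ_{l(k)}$. Then

$$\mathcal W_2^2(\mathbb P_k,\mathrm{Law}(\mathbf m+Y))=\|M\mathbf u_k-\mathbf m\|^2+D_k(Y),\qquad\langle w^\circ,D(Y)\rangle=\sum_kw_k^\circ z_k^2\|Z_{l(k)}\|_2^2+\bar\nu J(Y).$$

The norm of $D(S^*-\mathbb ES^*)$ is bounded by an explicit polynomial in $E$. Hence a polynomially large integer $M$ makes the error in (A.6) at this vector at most $\bar\nu\eta^2$. Lemma 1, (A.6) and (A.7) now give

$$\big|v_P-C-4\bar\nu\eta^2\,\mathrm{vc}\big|\le\bar\nu\eta^2,$$

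where the rational number $C$ is computable in polynomial time. An approximation of $v_P$ within $\bar\nu\eta^2/2$ therefore determines $\mathrm{vc}$. $\square$

### A.5. Proof of Lemma 5.

By orthogonal invariance, the law of $HZ$ depends only on $HH^\top$. For the formula for $\mathrm{MC}$ and the inequality in (4.2), we may assume $\Sigma\succ0$ by continuity. Put $X=\Sigma^{1/2}Z$ and

$$T_A=\Sigma^{-1/2}(\Sigma^{1/2}A\Sigma^{1/2})^{1/2}\Sigma^{-1/2}.$$

Then $T_AX$ has the law of $A^{1/2}Z$, and $\operatorname{tr}(T_A\Sigma)=\Phi(A,\Sigma)$.

For any $T\succeq0$, the inequality $2X^\top TY\le X^\top TX+Y^\top TY$ gives $\mathrm{MC}(TX,Y)\le\operatorname{tr}(T\Sigma)$, with equality for $Y=X$. Taking $T=T_A$ proves the formula for $\mathrm{MC}$.

The matrix square root is operator monotone, so $T_A-T_B\succeq0$. By sublinearity,

$$\mathrm{MC}(T_AX,Y)-\mathrm{MC}(T_BX,Y)\le\mathrm{MC}((T_A-T_B)X,Y)\le\operatorname{tr}((T_A-T_B)\Sigma).$$

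This is the inequality in (4.2).

Now let $\Sigma\succeq0$ be arbitrary, and apply the inequality to $Y=HZ$ with $HH^\top\preceq\Sigma$. This gives

$$\operatorname{tr}(A^{1/2}H)-\|B^{1/2}H\|_*\le\|A^{1/2}H\|_*-\|B^{1/2}H\|_*\le\Phi(A,\Sigma)-\Phi(B,\Sigma).$$

Equality holds for $H=\Sigma^{1/2}O$, where the orthogonal matrix $O$ is chosen so that $\operatorname{tr}(A^{1/2}\Sigma^{1/2}O)=\Phi(A,\Sigma)$. Finally, the maximand in (4.2) is concave in $H$, and its constraint is jointly convex in $(H,\Sigma)$. The maximum is therefore concave in $\Sigma$. $\square$

### A.6. Proof of Theorem 6.

Suppose that $g\in\mathbb R^N$ satisfies

$$g_i\ge0\quad(i\in I^+),\qquad g_i\ge\tau g_j\quad(i\in I^+,\ j\in I^-). \tag{A.8}$$

We claim that $\sum_ky_k\alpha_kg_k\ge0$ for all $\alpha\in\mathcal A$. This is clear if the total exclusive weight $\beta$ of $\alpha$ is zero. Otherwise $0<\beta\le\bar\beta$, and the sum is at least $(\bar\nu+\beta-\beta/\tau)\min_{i\in I^+}g_i\ge0$.

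In either setting, use (2.3) to write the objective as $\max_\alpha\tilde{\mathcal L}(\alpha,x)$, where $\tilde{\mathcal L}$ is convex in the program variable $x$ and affine in $\alpha$. Let $\mathbb Q_x$ be the center named in the theorem. We prove two statements.

1. Every feasible $x$ satisfies $\mathcal L(\cdot,\mathbb Q_x)\le\tilde{\mathcal L}(\cdot,x)$ on $\mathcal A$.
2. For every $\mathbb Q$, some feasible $x$ satisfies $\tilde{\mathcal L}(\cdot,x)\le\mathcal L(\cdot,\mathbb Q)$ on $\mathcal A$.

Together with Lemma 1, these give equality of the values and the recovery of an optimal center. They also give $\inf_x\tilde{\mathcal L}(\alpha,x)=\Omega(\alpha)$, so $v_P=v_D$ by the minimax theorem.

*Setting (E).* By (4.1), Lemma 5 applies with $A=\Sigma_i$ and $B=\tau^2\Sigma_j$. Given $\Sigma\succeq0$ and $f$, feasible matrices $H_{ij}$ therefore exist exactly when $g_k=\Phi(\Sigma_k,\Sigma)-f_k$ satisfies (A.8). In that case

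$$\tilde{\mathcal L}(\alpha,x)-\mathcal L(\alpha,\mathbb Q_x)=2\sum_ky_k\alpha_kg_k\ge0,$$

which is statement 1.

Given $\mathbb Q=\mathrm{Law}(\mathbf m+Y)$, take $\Sigma=\mathrm{Cov}(Y)$ and $f_k=\mathrm{MC}(\Sigma_k^{1/2}Z,Y)$. This choice is feasible by (4.2), and (2.1) gives statement 2 with equality.

On the elliptical family, $\max_\alpha\mathcal L(\alpha,\cdot)$ is continuous and coercive in $(\mathbf m,\Sigma)$. It has a minimizer there, so (4.3) attains its minimum.

*Setting (C).* Let $\xi\sim\mathbb Q$ have marginal quantile functions $z\in\mathcal M$. The univariate rearrangement inequality gives $\mathrm{MC}(z'(U),\xi)\le\langle z',z\rangle$ for all $z'\in\mathcal M$, with equality if $\xi=z(U)$.

Put $g_k=\langle z_k,z\rangle-\mathrm{MC}(z_k(U),\xi)\ge0$. By sublinearity,

$$g_i-\tau g_j\ge\langle z_i-\tau z_j,z\rangle-\mathrm{MC}((z_i-\tau z_j)(U),\xi)\ge0,$$

so (A.8) holds. Since $\mathcal W_2^2(\mathbb P_k,\mathbb Q)=\|z_k-z\|^2+2g_k$, statement 2 follows. Statement 1 holds with equality, because $g=0$ for $\xi=z(U)$. The objective of (4.4) is continuous and strongly convex on a closed convex cone, so its minimum is attained. $\square$

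### A.7. Proof of Proposition 7.

Let $G$ be standard Gaussian in $\mathbb R^5$. Let $\mathbf a_1,\mathbf a_2,\mathbf a_3$ be unit vectors that sum to zero; they span a plane. For $\varepsilon\ge0$ and centered $Y$, define

$$\Psi_\varepsilon(Y)=\sum_{i=1}^3\mathrm{MC}\big((\mathbf a_i\mathbf a_i^\top+\varepsilon^2I)^{1/2}G,Y\big)-\tfrac1{20}\mathrm{MC}(G,Y).$$

*Gaussian vectors do not maximize $\Psi_0$ on $\{\|Y\|_2\le1\}$.* For Gaussian $Y$ with covariance $\Sigma$,

$$\Psi_0(Y)=\sum_i(\mathbf a_i^\top\Sigma\mathbf a_i)^{1/2}-\tfrac1{20}\operatorname{tr}\Sigma^{1/2}.$$

Projection onto the plane preserves the sum and increases neither $\operatorname{tr}\Sigma$ nor $\operatorname{tr}\Sigma^{1/2}$. So some maximizer $Y^*$ among Gaussian vectors lives in the plane, and we work there.

A covariance of rank at most one gives at most $\max_{\|\mathbf u\|=1}\sum_i|\mathbf a_i^\top\mathbf u|=2$. The covariance $I_2/2$ gives $2.9/\sqrt2>2$. Hence the planar covariance $\Sigma$ of $Y^*$ is nonsingular.

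Choose nonzero planar vectors $\mathbf v_i\perp\mathbf a_i$ and a nonzero smooth function $\chi$ with compact support. Add a small nonzero multiple of $\partial_{\mathbf v_1}\partial_{\mathbf v_2}\partial_{\mathbf v_3}\chi$ to the density of $Y^*$. The result is the density of a vector $Y'$ with a different law. Integration by parts shows that the mean, the covariance and the law of each $\mathbf a_i^\top Y^*$ are unchanged. Moreover,

$$\mathrm{MC}(G,Y')=\operatorname{tr}\Sigma^{1/2}-\tfrac12\min\mathbb E\big[(Y^*-Y')^\top\Sigma^{-1/2}(Y^*-Y')\big]<\mathrm{MC}(G,Y^*),$$

where the minimum is over couplings. Thus $\Psi_0(Y')>\Psi_0(Y^*)$.

As $\varepsilon\to0$, $\Psi_\varepsilon\to\Psi_0$ uniformly on $\{\|Y\|_2\le1\}$. We may therefore fix $\varepsilon>0$ such that $\Psi_\varepsilon(Y')>\psi>0$, where $\psi$ is the supremum of $\Psi_\varepsilon$ over the centered Gaussian vectors in that ball.

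*The instance.* For $W>0$, put $T=W+3\varepsilon$ and $\sigma=(W+1/20)/(\tau T)$. Take five inclusive covariances,

$$\Sigma_i=I+\varepsilon^{-2}\mathbf a_i\mathbf a_i^\top\quad(i\le3),\qquad\Sigma_4=\Sigma_5=I,$$

and one exclusive covariance $\Sigma_6=\sigma^2I$. Fix $W$ so large that $\tau^2\sigma^2\le1+\delta$.

Set $(\nu,\mu,b)=((1-\tau)/6,0,\tau)$. Then $\bar\nu=\nu$ and $\bar\beta=\tau/6$, which gives the prescribed value of $\tau$. The vector

$$\alpha^\circ=\frac1{6T}\big(\varepsilon,\varepsilon,\varepsilon,\tfrac W2,\tfrac W2,\tau T\big)$$

lies in $\mathcal A$ and satisfies the hypothesis of Lemma 8. Use the means $M\mathbf u_k\in\mathbb R^5$ from that lemma.

With $D(Y)$ denoting the squared distances from a centered $Y$ to the centered sources,

$$\langle w^\circ,D(Y)\rangle=C+\nu\|Y\|_2^2-\frac{\Psi_\varepsilon(Y)}{3T}$$

for a constant $C$. By Lemma 1, (A.6) and the positive homogeneity of $\Psi_\varepsilon$, every Gaussian center has objective at least

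$$\nu M^2+C-\frac{\psi^2}{36T^2\nu}.$$

Taking $Y$ to be the best positive multiple of $Y'$ gives

$$v_P\le\nu M^2+C-\frac{\Psi_\varepsilon(Y')^2}{36T^2\nu}+O(M^{-2}).$$

For large $M$, this is strictly smaller than the Gaussian bound. $\square$
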